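\documentclass[journal,11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amssymb}
\usepackage[cmex10]{amsmath}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\nS}{\mathcal{S}}
\newcommand{\Cout}{C_{\mathrm{out}}}
\newcommand{\Pe}{P_{\mathrm{e}}}
\newcommand{\Pue}{P_{\mathrm{ue}}}
\newcommand{\Lin}{\mathcal{L}_{\mathrm{in}}}
\newcommand{\Lout}{\mathcal{L}_{\mathrm{out}}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bZ}{\mathbf{Z}}

\begin{document}

\title{On the State Information Needed for Error Detection over Gilbert-Elliott Type Channels in the Rare-Transition Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}
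\maketitle

\begin{abstract}
Retransmission protocols tolerate occasional decoding failures, provided that the receiver almost never accepts a wrong message.
This article asks how much the receiver must know about the channel state to meet that requirement.
The channel is binary symmetric, and its crossover probability follows an irreducible finite Markov chain that makes $O(1)$ transitions, on average, during a codeword of length $N$.
Fix a target for the failure probability, let $\Cout$ be the corresponding outage capacity, and let $C_{\min}$ be the capacity of the worst state.
For rates $\sqrt{\Cout C_{\min}}<R<\Cout$, we prove that the best undetected-error exponent over all codes is exactly $\Cout-R$ when the state is hidden.
It is no larger if the receiver inspects $o(N/\ln N)$ states of its choice.
At these rates, one state sample every $(\ln N)/\kappa$ symbols gives a strictly larger exponent for every $\kappa>0$.
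If no state is noiseless, an explicit finite $\kappa$ gives the same exponent as complete state knowledge.
For the two-state channel with one noiseless state and one useless state, the optimal exponent is $(\Cout-R)(1+2\kappa/\ln 2)$ for all $0<R<\Cout$ and all $\kappa$.
Hamidi-Sepehr, Chamberland and Pfister conjectured that state information is dispensable when transitions are rare.
Our results show that it is not dispensable when undetected errors must be exponentially unlikely.
\end{abstract}

\section{Introduction}

A link that relies on retransmissions faces two kinds of decoding failure.
A detected failure costs one more transmission, whereas an undetected error delivers corrupt data.
Designers therefore accept a moderate probability of the former and insist on a very small probability of the latter.
On a slowly varying channel, both probabilities depend on the states visited during a codeword, and they may also depend on what the receiver knows about these states.

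Hamidi-Sepehr, Chamberland and Pfister~\cite{HCP} study such links in the rare-transition regime, where the transition probabilities of the channel shrink with the block length $N$ so that the expected number of transitions per codeword stays bounded.
They derive exponential bounds on decoding failures and undetected errors for random codes, and they use these bounds to select code parameters for a queue.
Their receiver knows the state.
They close with the informal conjecture that performance should be similar without this knowledge, because long sojourns allow the state to be estimated.
Several results make this plausible.
The capacity of a Gilbert-Elliott channel~\cite{Gilbert,Elliott} approaches that of the informed receiver as the memory grows~\cite{Mushkin}; see also~\cite{PeresQuas}.
On quasi-static fading channels, under regularity conditions, receiver state information affects the best rate only by $O(\ln N/N)$~\cite{Yang}.

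Error detection is known to be more sensitive to channel knowledge.
Forney~\cite{Forney} found the optimal erasure rule for a known channel and bounded its exponents.
Decoders for unknown channels appear in~\cite{CK,MerhavFeder,Moulin}.
The work closest to ours is that of Huleihel, Weinberger and Merhav~\cite{HWM}, who show that the random coding erasure exponents cannot be achieved universally over a family of memoryless channels.
Their converse concerns a random ensemble, as do the converses of Hayashi and Tan~\cite{HayashiTan} for a known channel.
It leaves open the possibility that a better code removes the loss.
The recent erasure bounds of Elkayam and Feder~\cite{ElkayamFeder} and of Sauter et al.~\cite{Sauter} are achievability results.
The latter authors observe numerically that threshold tests lose their advantage over checksums when the channel estimate is noisy.
Lower bounds that hold for all codes are classical for decoders that correct no errors~\cite{AshikhminBarg}, but a decoder operating near the outage capacity must correct many.

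In this article, we show that no code removes the loss, and we identify the order of the number of state samples needed to remove it.
We consider binary channels with finitely many crossover probabilities, a fixed failure target, and rates between $\sqrt{\Cout C_{\min}}$ and the outage capacity $\Cout$, where $C_{\min}$ is the capacity of the worst state.
Without state information, the optimal undetected-error exponent is $\Cout-R$.
Thus, to first order, every nat of protection costs one nat of message, as it does with a checksum.
An informed receiver does strictly better.
The change occurs when the number of samples is of order $N/\ln N$.
Fewer samples leave the exponent unchanged, even if they are placed adaptively.
Any positive multiple of $N/\ln N$ equally spaced samples improves it and, if no state is noiseless, a large enough multiple is as good as the entire state sequence.
For the two-state channel with crossover probabilities $0$ and $1/2$, we find the optimal exponent throughout this transition and at every rate below $\Cout$.

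The state therefore has to be sampled once in $O(\ln N)$ symbols, although it changes only once in $\Theta(N)$ symbols.
The reason is easiest to see with two states.
Leaving the good state and returning to it between two samples has probability roughly $N^{-2}$.
A long bad period can thus evade $k$ samples with probability roughly $N^{-2k}$, which is exponentially small only when $k$ is at least of order $N/\ln N$.
The main task is to prove that such a hidden period causes undetected errors for every code.
We do so by splitting its additional noise into two equal steps, which turns the undetected-error probability into a quadratic form that can be bounded below.

\section{Modeling and State Information}
\label{sec:model}

We use the channel model of~\cite{HCP}, and logarithms are natural unless stated otherwise.
Let $\mathcal{X}(\cdot)$ be an irreducible continuous-time Markov chain on $\{1,\ldots,\nS\}$, $\nS\ge2$, with generator $\mathbf{Q}$ and an arbitrary fixed initial distribution.
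For block length $N$, the state path is $\bS=(S_0,\ldots,S_N)$ with $S_n=\mathcal{X}(n/N)$.
Its transition matrix is $\mathbf{P}_N=\exp(\mathbf{Q}/N)$.

Channel uses are indexed by $0\le n<N$.
The input $\bx\in\mathbb{F}_2^N$ produces the output $\bx+\bZ$.
Given $\bS=\bs$, the noise bits are independent and $Z_n$ equals one with probability $\varepsilon_{s_n}$, where
\begin{equation*}
0\le\varepsilon_1<\varepsilon_2<\cdots<\varepsilon_{\nS}\le\tfrac12 .
\end{equation*}
We denote this conditional law by $P_{\bs}$.
The capacity of state $i$ is $C_i=\ln2-h(\varepsilon_i)$, where $h$ is the binary entropy function, so $C_{\min}=C_{\nS}$.
The average capacity of a path is $C(\bs)=\frac1N\sum_{n<N}C_{s_n}$.

\begin{assumption}
A code of rate $R$ has $M=\lceil e^{NR}\rceil$ codewords.
The message is uniform and independent of $(\bS,\bZ)$, and the transmitter has neither state information nor feedback within a block.
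The decoder is deterministic and returns either a message or an erasure.
\end{assumption}

The failure probability $\Pe$ is the probability that the decoder does not return the transmitted message.
The undetected-error probability $\Pue$ is the probability that it returns a different message.
The \emph{exponent} of a sequence of codes is $\liminf_{N}-\frac1N\ln\Pue$.

\begin{definition}
The receiver has state information of density $\kappa\in[0,\infty]$ in the following cases.
\begin{itemize}
\item For $\kappa=0$, it inspects at most $k_N=o(N/\ln N)$ of the states. Each inspection time may depend on the whole channel output and on the states already inspected.
\item For $0<\kappa<\infty$, it observes $S_N$ and every $S_n$ for which $n$ is a multiple of $d=\lceil(\ln N)/\kappa\rceil$.
\item For $\kappa=\infty$, it observes $\bS$.
\end{itemize}
\end{definition}

Density zero includes a receiver with no state information, as well as one that knows the initial and final states.
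Infinite density is the setting of~\cite{HCP}.

The limiting outage probability is the left-continuous distribution function
\begin{equation*}
F(c)=\Pr\left(\int_0^1C_{\mathcal{X}(t)}\,dt<c\right).
\end{equation*}
Fix a failure target $p\in(0,1)$ and define the outage capacity $\Cout=\max\{c:F(c)\le p\}$.
It lies in $[C_{\nS},C_1]$, and it exceeds $C_{\nS}$ whenever $p$ exceeds the probability that $\mathcal{X}$ spends all of $[0,1]$ in the worst state.
For $0<R<\Cout$, let $E(R,\kappa)$ be the supremum of the exponents of all code sequences that have rate $R$, use state information of density $\kappa$, and satisfy $\limsup_N\Pe\le p$.

We need a few facts about rare transitions.
A path \emph{jumps} at $n<N$ if $s_n\ne s_{n+1}$, and $j(\bs)$ denotes its number of jumps.
Let $\ell$ be the diameter of the directed graph whose edges are the positive off-diagonal entries of $\mathbf{Q}$.
For two states, $\ell=1$.

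\begin{lemma}\label{lem:paths}
There is a constant $A\ge1$ such that, for large $N$, every path whose initial state has positive probability satisfies
\begin{equation}\label{eq:pathprob}
A^{-1}\left(AN^{\ell}\right)^{-j(\bs)}\le\Pr(\bS=\bs)\le(A/N)^{j(\bs)} .
\end{equation}
The set $\mathcal{P}$ of paths with at most $N/\sqrt{\ln N}$ jumps has $e^{o(N)}$ elements, and $\Pr(\bS\notin\mathcal{P})$ vanishes faster than every exponential in $N$.
Moreover, $\Pr(j(\bS)>\sqrt N)\to0$ and, for every $c$,
\begin{equation}\label{eq:outage}
\limsup_{N}\Pr\left(C(\bS)<c-N^{-1/3}\right)\le F(c)\le\liminf_{N}\Pr\left(C(\bS)<c\right).
\end{equation}
\end{lemma}
\begin{IEEEproof}
The proof is given in the appendix.
\end{IEEEproof}

\section{A Lower Bound on Undetected Errors}
\label{sec:converse}

We begin with a finite-length inequality.
It says that a decoder which often succeeds under one noise law must make undetected errors under certain noisier laws.
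The proof combines information-density truncation, in the manner of Verd\'u and Han~\cite{VerduHan}, with the idea of counting pairs of codewords around a common center, which underlies the Elias--Bassalygo bound~\cite{Bassalygo}.

Fix codewords $\bx_1,\ldots,\bx_M$ and disjoint sets $D_1,\ldots,D_M\subseteq\mathbb{F}_2^N$.
For a distribution $P$ on $\mathbb{F}_2^N$, let $\imath_P(\bz)=\ln(2^NP(\bz))$ and
\begin{equation*}
v(P)=\frac1M\sum_m\sum_{\by\in D_m}P(\by+\bx_m),\qquad
u(P)=\frac1M\sum_{m\ne m'}\sum_{\by\in D_{m'}}P(\by+\bx_m).
\end{equation*}
These are the probabilities of a correct decision and of a wrong decision under noise law $P$.
The symbol $*$ denotes convolution on $\mathbb{F}_2^N$.

\begin{lemma}\label{lem:oneshot}
For all distributions $P$ and $K$ on $\mathbb{F}_2^N$ and all real $\gamma$ and $\gamma'$,
\begin{equation}\label{eq:oneshot}
v(P)\le P\{\imath_P>\gamma\}+(P*K)\{\imath_{P*K}>\gamma'\}+\frac{e^{\gamma'}}{M}
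+\sqrt{\frac{e^{\gamma}\,u(P*K*K)}{M}} .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Define the non-negative functions
\begin{align*}
f_m(\by)&=P(\by+\bx_m)\,\mathbf{1}\{\by\in D_m,\ \imath_P(\by+\bx_m)\le\gamma\},\\
g_m(\by)&=(f_m*K)(\by)\,\mathbf{1}\{\imath_{P*K}(\by+\bx_m)\le\gamma'\},
\end{align*}
and let $\sigma=\frac1M\sum_m\sum_{\by}g_m(\by)$.
Because $(f_m*K)(\by)\le(P*K)(\by+\bx_m)$, we have $g_m\le2^{-N}e^{\gamma'}$ and
\begin{equation}\label{eq:sigma}
\sigma\ge v(P)-P\{\imath_P>\gamma\}-(P*K)\{\imath_{P*K}>\gamma'\} .
\end{equation}
We also have $f_{m'}\le2^{-N}e^{\gamma}\mathbf{1}_{D_{m'}}$ and $(f_m*K*K)(\by)\le(P*K*K)(\by+\bx_m)$.
On $\mathbb{F}_2^N$, convolution with $K$ is self-adjoint for the inner product $\langle f,g\rangle=\sum_{\by}f(\by)g(\by)$.
Therefore
\begin{align*}
2^{-N}e^{\gamma}M\,u(P*K*K)
&\ge\sum_{m\ne m'}\langle f_m*K*K,f_{m'}\rangle
=\sum_{m\ne m'}\langle f_m*K,f_{m'}*K\rangle\\
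&\ge\sum_{m\ne m'}\langle g_m,g_{m'}\rangle
=\Big\|\sum_mg_m\Big\|_2^2-\sum_m\|g_m\|_2^2\\
&\ge2^{-N}(M\sigma)^2-2^{-N}e^{\gamma'}M\sigma .
\end{align*}
The last step applies the Cauchy--Schwarz inequality to the first term and the pointwise bound on $g_m$ to the second.
Hence $\sigma(\sigma-e^{\gamma'}/M)\le e^{\gamma}u(P*K*K)/M$, which implies
$\sigma\le e^{\gamma'}/M+\sqrt{e^{\gamma}u(P*K*K)/M}$.
Combining this with \eqref{eq:sigma} proves the claim.
\end{IEEEproof}

We will choose $K$ so that two applications of it turn state $i$ into the worst state.
The next lemma bounds the capacity after one application.
Write $\theta_i=1-2\varepsilon_i$, and note that these parameters multiply when binary symmetric channels are cascaded.

\begin{lemma}\label{lem:mid}
The binary symmetric channel with parameter $\theta=\sqrt{\theta_i\theta_{\nS}}$ has capacity at most $\sqrt{C_iC_{\nS}}$.
\end{lemma}
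\begin{IEEEproof}
The capacity at parameter $\theta\in[0,1]$ is $\sum_{k\ge1}\theta^{2k}/(2k(2k-1))$.
Substitute $\theta^{2k}=\theta_i^k\theta_{\nS}^k$ and apply the Cauchy--Schwarz inequality.
\end{IEEEproof}

One application thus lowers the capacity of every state $i<\nS$ by at least
\begin{equation*}
\Delta=\min_{i<\nS}\left(C_i-\sqrt{C_iC_{\nS}}\right)>0 .
\end{equation*}

\begin{theorem}\label{thm:converse}
Let $0\le\kappa<\infty$ and $\sqrt{cC_{\nS}}<R<c$.
Every code sequence of rate $R$, with state information of density $\kappa$ and $\limsup_N\Pe<F(c)$, satisfies
\begin{equation}\label{eq:converse}
\limsup_{N}-\frac1N\ln\Pue\le(c-R)\left(1+\frac{2\kappa\ell}{\Delta}\right).
\end{equation}
\end{theorem}
\begin{IEEEproof}
Fix $\tau>0$ with $\sqrt{cC_{\nS}}\le R-3\tau$.

We first find a path on which the decoder succeeds.
By Lemma~\ref{lem:paths} and the hypothesis on $\Pe$, there is a constant $\zeta>0$ such that, for large $N$,
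\begin{equation*}
\Pr\left(\text{decoding is correct},\ C(\bS)<c,\ j(\bS)\le\sqrt N\right)\ge\zeta .
\end{equation*}
Hence some path $\bs$ of positive probability has $C(\bs)<c$, at most $\sqrt N$ jumps, and conditional success probability at least $\zeta$.

The set of inspected times is fixed when $\kappa>0$.
When $\kappa=0$, it takes at most $\sum_{k\le k_N}\binom{N+1}{k}=e^{o(N)}$ values.
In both cases there is a set $I$, with $|I|=o(N)$, such that, given $\bS=\bs$, the decoder inspects exactly $I$ and is correct with probability at least $e^{-o(N)}$.
Let $D_m$ be the set of outputs on which the decoder, under path $\bs$, inspects exactly $I$ and returns $m$.
With $P=P_{\bs}$, these sets satisfy
\begin{equation}\label{eq:success}
v(P)\ge e^{-o(N)} .
\end{equation}
If a path $\bs'$ agrees with $\bs$ on $I$, then an output in $D_m$ leads to the same inspections, the same answers and the same decision under $\bs'$.
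Consequently,
\begin{equation}\label{eq:transfer}
\Pue\ge\Pr(\bS=\bs')\,u(P_{\bs'}) .
\end{equation}

Next, we construct $\bs'$.
Let $x=(c-R+3\tau)/\Delta$ and $J=\{n<N:s_n\ne\nS\}$.
Let $H_0$ consist of the first $\min\{|J|,\lceil xN\rceil\}$ elements of $J$, and put $H=H_0\setminus(I\cup\{0\})$.
The path $\bs'$ equals $\nS$ on $H$ and equals $\bs$ elsewhere.
It agrees with $\bs$ on $I$ and at time zero.

Setting $\bs$ to $\nS$ on all of $H_0$ makes the path constant on an initial segment, which adds at most one jump.
Restoring a single entry adds at most two more.
Thus
\begin{equation*}
j(\bs')\le\sqrt N+3+2|H_0\cap I| .
\end{equation*}
For $\kappa=0$, we have $|H_0\cap I|=o(N/\ln N)$.
For $\kappa>0$, the set $H_0$ is a union of at most $\sqrt N+1$ intervals, so $|H_0\cap I|\le\lceil xN\rceil/d+\sqrt N+1$.
In either case, \eqref{eq:pathprob} gives
\begin{equation}\label{eq:hide}
\Pr(\bS=\bs')\ge e^{-2\kappa\ell xN-o(N)} .
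\end{equation}

It remains to bound $u(P_{\bs'})$.
Let $K$ be the law of a vector of independent bits that vanish outside $H$, where bit $n\in H$ equals one with probability $\frac12\big(1-\sqrt{\theta_{\nS}/\theta_{s_n}}\big)$.
Then $P*K*K=P_{\bs'}$, and $P*K$ is a product law with parameter $\sqrt{\theta_{s_n}\theta_{\nS}}$ at each $n\in H$.
Under a product law, the mean of its information density is the sum of the capacities of the coordinates.
The mean of $\imath_P$ is therefore $NC(\bs)<Nc$.
By Lemma~\ref{lem:mid} and $|H_0\setminus H|=o(N)$, the mean of $\imath_{P*K}$ is at most
\begin{equation}\label{eq:midmean}
\sum_{n\in H_0}\sqrt{C_{s_n}C_{\nS}}+\sum_{n<N,\ n\notin H_0}C_{s_n}+o(N).
\end{equation}
If $|H_0|\ge xN$, the two sums total at most $Nc-xN\Delta=N(R-3\tau)$.
Otherwise $H_0=J$, and concavity of the square root shows that they total
\begin{equation*}
\sum_{n<N}\sqrt{C_{s_n}C_{\nS}}\le N\sqrt{cC_{\nS}}\le N(R-3\tau).
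\end{equation*}
So \eqref{eq:midmean} is at most $N(R-2\tau)$ for large $N$.

Apply Lemma~\ref{lem:oneshot} with $\gamma=N(c+\tau)$ and $\gamma'=N(R-\tau)$.
Each information density is a sum of independent terms that almost surely lie in a fixed finite set of real numbers.
By Hoeffding's inequality, the first two terms on the right of \eqref{eq:oneshot} are exponentially small.
The third is at most $e^{-N\tau}$.
In view of \eqref{eq:success}, the fourth is at least $e^{-o(N)}$, that is,
\begin{equation*}
u(P_{\bs'})\ge e^{-N(c+\tau-R)-o(N)} .
\end{equation*}
Substituting this and \eqref{eq:hide} into \eqref{eq:transfer}, and then letting $\tau\downarrow0$, proves \eqref{eq:converse}.
\end{IEEEproof}

\section{Exponential Bounds with Sampled States}
\label{sec:achievability}

We turn to the codes that meet or approach this limit.
As in~\cite{HCP}, the bound is expressed through Gallager's functions
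\begin{equation*}
b_i(\rho)=\rho\ln2-(1+\rho)\ln\left(\varepsilon_i^{\frac1{1+\rho}}+(1-\varepsilon_i)^{\frac1{1+\rho}}\right),
\end{equation*}
although here every $\rho\ge0$ is admissible.
Put $\lambda=2\kappa/(C_1-C_{\nS})$ and
\begin{equation}\label{eq:G}
G(R,c,\kappa)=\sup_{\rho\ge0}\ \min_{\eta}\left\{\sum_i\eta_ib_i(\rho)-\rho R+\lambda\Big(c-\sum_i\eta_iC_i\Big)^+\right\}.
\end{equation}
The minimum is over probability vectors on the states, with the convention $\infty\cdot0=0$.

Our decoder accepts a message when its noise pattern is very plausible and those of all other messages are implausible.
Two-threshold rules of this kind are well established~\cite{CK,ElkayamFeder}, and for $\kappa=\infty$ the resulting bound is the counterpart of Forney's decision-feedback exponent~\cite{Forney}.
The term involving $\lambda$ accounts for the states hidden between samples.

\begin{theorem}\label{thm:direct}
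Let $0\le\kappa\le\infty$ and $0<R<c\le C_1$.
There is a code sequence of rate $R$, with state information of density $\kappa$, that satisfies $\limsup_N\Pe\le F(c)$ and has exponent at least
\begin{equation*}
c-R+G(R,c,\kappa).
\end{equation*}
For $\kappa=0$, its decoder inspects no states.
For $\kappa>0$, its decoder uses the observed states only through a single bit.
\end{theorem}
\begin{IEEEproof}
Let $\tau_N=N^{-1/3}$ and $B=\lfloor2^N/(NM|\mathcal{P}|)\rfloor=2^Ne^{-NR-o(N)}$.
For $\bs\in\mathcal{P}$, let $\mathcal{L}_{\bs}$ consist of $B$ most likely noise patterns under $P_{\bs}$.
Define two lists, neither of which depends on the actual path:
\begin{equation*}
\Lin=\bigcup_{\bs\in\mathcal{P}}\{\bz:\imath_{P_{\bs}}(\bz)\ge N(c-2\tau_N)\},\qquad
\Lout=\Lin\cup\bigcup_{\bs\in\mathcal{P}}\mathcal{L}_{\bs} .
\end{equation*}
Each set in the first union has at most $2^Ne^{-N(c-2\tau_N)}$ elements.
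Hence
\begin{equation}\label{eq:sizes}
M2^{-N}|\Lin|\le e^{-N(c-R)+o(N)},\qquad M2^{-N}|\Lout|\to0 .
\end{equation}

The state information enters through a flag $\Phi$.
For $\kappa=0$, set $\Phi=1$.
Otherwise set $\Phi=\mathbf{1}\{\hat C\ge c-2\tau_N\}$, where $\hat C=C(\bS)$ if $\kappa=\infty$.
For $0<\kappa<\infty$, call the interval $[n,n')$ between consecutive sampling times a \emph{gap}.
Credit each symbol of the gap with $C_i$ if $S_n=S_{n'}=i$, and with $C_{\nS}$ if $S_n\ne S_{n'}$.
Let $\hat C$ be the average credit.
A gap without jumps is credited exactly, and a gap can be over-credited only if it contains at least two jumps.
Therefore
\begin{equation}\label{eq:estimate}
-\frac{d\,j(\bS)}{N}\le\frac{\hat C-C(\bS)}{C_1-C_{\nS}}\le\frac{d\,j(\bS)}{2N} .
\end{equation}

Given the output $\by$, the decoder returns $m$ if $\Phi=1$, $\by+\bx_m\in\Lin$, and $\by+\bx_{m'}\notin\Lout$ for all $m'\ne m$.
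At most one message qualifies, and the decoder erases if none does.
Draw the codewords independently and uniformly.
A wrong message can be returned only when the true noise lies outside $\Lout$, so the ensemble averages obey
\begin{align}
\bar{P}_{\mathrm{e}}&\le\Pr(\Phi=0\text{ or }\bZ\notin\Lin)+M2^{-N}|\Lout|,\label{eq:avge}\\
\bar{P}_{\mathrm{ue}}&\le M2^{-N}|\Lin|\,\Pr(\Phi=1,\ \bZ\notin\Lout).\label{eq:avgu}
\end{align}

Consider a path with $j(\bs)\le\sqrt N$ and $C(\bs)\ge c-\tau_N$.
For large $N$, it belongs to $\mathcal{P}$ and has $\Phi=1$, where we use \eqref{eq:estimate} if $0<\kappa<\infty$.
Chebyshev's inequality gives $P_{\bs}(\Lin)\ge1-O(N^{-1/3})$, uniformly over such paths.
Lemma~\ref{lem:paths}, \eqref{eq:sizes} and \eqref{eq:avge} now yield $\limsup_N\bar{P}_{\mathrm{e}}\le F(c)$.

To bound \eqref{eq:avgu}, fix $\rho\ge0$.
We use the standard moment bound on the rank of a pattern~\cite{Arikan}.
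Every $\bz\notin\mathcal{L}_{\bs}$ of positive probability satisfies $B\le\sum_{\bz'}(P_{\bs}(\bz')/P_{\bs}(\bz))^{1/(1+\rho)}$.
Raising this inequality to the power $\rho$ and averaging gives
\begin{equation}\label{eq:rank}
P_{\bs}\{\bz\notin\mathcal{L}_{\bs}\}
\le B^{-\rho}\Big(\sum_{\bz}P_{\bs}(\bz)^{\frac1{1+\rho}}\Big)^{1+\rho}
=e^{-N\left(\sum_i\eta_ib_i(\rho)-\rho R\right)+o(N)},
\end{equation}
where $\eta$ is the empirical distribution of $s_0,\ldots,s_{N-1}$.

Suppose $0<\kappa<\infty$ and that $\bs$ has $\Phi=1$.
By \eqref{eq:estimate},
\begin{equation*}
j(\bs)\ge\frac{2N\,(c-2\tau_N-C(\bs))^+}{d\,(C_1-C_{\nS})} .
\end{equation*}
Since $\ln(N/A)/d\to\kappa$, the upper bound in \eqref{eq:pathprob} gives
\begin{equation}\label{eq:penalty}
\Pr(\bS=\bs)\le e^{-N\lambda(c-C(\bs))^++o(N)},
\end{equation}
uniformly in $\bs$.
For $\kappa=0$, this inequality is trivial.
Multiply \eqref{eq:rank} by \eqref{eq:penalty}, sum over the $e^{o(N)}$ paths of $\mathcal{P}$ with $\Phi=1$, and add the superexponentially small $\Pr(\bS\notin\mathcal{P})$.
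It follows that $\Pr(\Phi=1,\bZ\notin\Lout)$ has exponent at least the minimum in \eqref{eq:G}.
For $\kappa=\infty$, the flag restricts \eqref{eq:rank} to $\sum_i\eta_iC_i\ge c-2\tau_N$, and the same conclusion follows by compactness.

The construction does not depend on $\rho$, so $\bar{P}_{\mathrm{ue}}$ has exponent at least $c-R+G(R,c,\kappa)$.
By Markov's inequality, the codes with $\Pue\le N\bar{P}_{\mathrm{ue}}$ have probability at least $1-1/N$.
One of them has $\Pe\le\bar{P}_{\mathrm{e}}/(1-1/N)$, which completes the proof.
\end{IEEEproof}

A simple consequence of \eqref{eq:G} suffices for most of our purposes.
The functions $b_i$ are smooth, with $b_i(0)=0$ and $b_i'(0)=C_i$.
So there is a constant $\nu$ such that $b_i(\rho)\ge\rho C_i-\nu\rho^2$ for all $i$ and $\rho\in[0,1]$.
Since $\rho t+\lambda(c-t)^+\ge\rho c$ for every $t$ when $0\le\rho\le\lambda$, we get
\begin{equation}\label{eq:Gsimple}
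G(R,c,\kappa)\ge\rho(c-R)-\nu\rho^2,\qquad 0\le\rho\le\min\{1,\lambda\} .
\end{equation}

\begin{remark}
If undetected errors are ignored, the conjecture of~\cite{HCP} is correct to first order.
The Verd\'u--Han bound~\cite{VerduHan} for an informed receiver reads $\Pe\ge\Pr(\imath_{P_{\bS}}(\bZ)\le\ln M-N\tau)-e^{-N\tau}$ for every $\tau>0$, and it gives $\liminf_N\Pe\ge F(R)$.
Theorem~\ref{thm:direct} attains $F(c)$ without state information for every $c\in(R,C_1]$.
The two bounds meet at every continuity point $R<C_1$ of $F$.
\end{remark}

\section{The Sampling Threshold}
\label{sec:threshold}

We now compare the two bounds, beginning with sparse samples.

\begin{theorem}\label{thm:threshold}
Suppose $\sqrt{\Cout C_{\nS}}<R<\Cout$.
Then
\begin{equation}\label{eq:exact}
E(R,0)=\Cout-R,
\end{equation}
and this exponent is attained without state information.
For every $\kappa>0$, we have $E(R,\kappa)>E(R,0)$.
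As $\kappa\downarrow0$,
\begin{equation}\label{eq:slope}
\frac{2\kappa}{C_1-C_{\nS}}-O(\kappa^2)\le\frac{E(R,\kappa)}{E(R,0)}-1\le\frac{2\kappa\ell}{\Delta} .
\end{equation}
\end{theorem}
\begin{IEEEproof}
Every $c>\Cout$ has $F(c)>p$.
Applying Theorem~\ref{thm:converse} and letting $c\downarrow\Cout$ gives the upper bounds in \eqref{eq:exact} and \eqref{eq:slope}.
For the lower bounds, apply Theorem~\ref{thm:direct} with $c=\Cout$, together with \eqref{eq:Gsimple}.
The choice $\rho=0$ gives \eqref{eq:exact}, a small positive $\rho$ gives the strict inequality, and $\rho=\lambda$ gives \eqref{eq:slope}.
\end{IEEEproof}

For two states, the coefficients of $\kappa$ in \eqref{eq:slope} differ by the factor $1+\sqrt{C_2/C_1}$, which is less than two and equals one when $\varepsilon_2=1/2$.
The form of the state information also matters.
The single flag bit of Theorem~\ref{thm:direct} improves the exponent, while $o(N/\ln N)$ exact samples do not.

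Some restriction on the rate is necessary in \eqref{eq:exact}.
For $R<C_{\nS}$, a small $\rho$ in \eqref{eq:G} shows that $G(R,\Cout,0)>0$.
We do not determine $E(R,0)$ for $R\le\sqrt{\Cout C_{\nS}}$.
When the worst state is useless, this excluded range contains no positive rate.

At the other end, a finite density is as good as complete knowledge.
This can be shown without knowing the value of $E(R,\infty)$, by converting any informed decoder into one that uses samples.

\begin{theorem}\label{thm:saturation}
Suppose $\varepsilon_1>0$ and $\kappa\ge\frac12\ln(\varepsilon_{\nS}/\varepsilon_1)$.
Then $E(R,\kappa)=E(R,\infty)$ for all $0<R<\Cout$.
\end{theorem}
\begin{IEEEproof}
We may assume that $\kappa$ is finite.
Clearly $E(R,\kappa)\le E(R,\infty)$, and $E(R,\infty)>0$ by Theorem~\ref{thm:direct}.
Take a code sequence with an informed decoder, $\limsup_N\Pe\le p$, and a positive exponent.
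Let $u_{\bt}(P)$ be the probability that this decoder returns a wrong message when it is told the path $\bt$ and the noise has law $P$.
Thus $\Pue=\sum_{\bt}\Pr(\bS=\bt)\,u_{\bt}(P_{\bt})$.

Call $\bt$ a \emph{candidate} if it agrees with the observed samples and has at most $\sqrt N$ jumps.
Time zero is sampled, so every candidate has probability at least $e^{-o(N)}$ by \eqref{eq:pathprob}.
The new decoder runs the informed decoder on all candidates in a fixed order.
It returns the first message produced, and it erases if there is none.
Let $q$ be the probability that some candidate produces a wrong message.
The new undetected-error probability is at most $q$, and the new failure probability is at most $\Pe+\Pr(j(\bS)>\sqrt N)+q$.

Put $\Lambda=\varepsilon_{\nS}/\varepsilon_1$.
Since $\varepsilon_1(1-\varepsilon_1)\le\varepsilon_{\nS}(1-\varepsilon_{\nS})$, changing one state changes the probability of any noise pattern by a factor of at most $\Lambda$.
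Let $\bs\in\mathcal{P}$ be the true path and let $\bt$ be a candidate.
In a gap where $\bt$ does not jump, $\bs$ can differ from $\bt$ only by jumping at least twice.
The two paths therefore differ in at most $d(\sqrt N+j(\bs)/2)$ positions.
The hypothesis on $\kappa$ gives $\Lambda^{d/2}\le\sqrt\Lambda\,N$.
Using \eqref{eq:pathprob} and $j(\bs)=o(N)$, we obtain
\begin{align*}
\Pr(\bS=\bs)\,u_{\bt}(P_{\bs})
&\le\Lambda^{d\sqrt N}\big(A\sqrt\Lambda\big)^{j(\bs)}u_{\bt}(P_{\bt})\\
&\le e^{o(N)}\Pr(\bS=\bt)\,u_{\bt}(P_{\bt}),
\end{align*}
uniformly in $\bs$ and $\bt$.
Summing over both gives $q\le\Pr(\bS\notin\mathcal{P})+|\mathcal{P}|e^{o(N)}\Pue$.
By Lemma~\ref{lem:paths}, the exponent of $q$ is at least that of $\Pue$.
In particular $q\to0$, so the failure target is also met.
\end{IEEEproof}

Theorem~\ref{thm:saturation} can fail when a state is noiseless.
For the burst channel of Gilbert~\cite{Gilbert} with a useless bad state, our bounds coincide everywhere and the exponent never saturates.

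\begin{theorem}\label{thm:gilbert}
Suppose $\nS=2$, $\varepsilon_1=0$ and $\varepsilon_2=1/2$.
For all $0<R<\Cout$ and $0\le\kappa\le\infty$,
\begin{equation}\label{eq:gilbert}
E(R,\kappa)=(\Cout-R)\left(1+\frac{2\kappa}{\ln2}\right).
\end{equation}
\end{theorem}
\begin{IEEEproof}
Here $C_2=0$, $\ell=1$ and $\Delta=C_1=\ln2$.
For finite $\kappa$, Theorem~\ref{thm:converse} with $c\downarrow\Cout$ gives the upper bound at every positive rate.
Moreover, $b_i(\rho)=\rho C_i$ for both states.
Choosing $\rho=\lambda=2\kappa/\ln2$ in \eqref{eq:G} gives $G(R,\Cout,\kappa)\ge\lambda(\Cout-R)$, and Theorem~\ref{thm:direct} supplies the lower bound.
Finally, $E(R,\infty)\ge E(R,\kappa)$ for every finite $\kappa$, so $E(R,\infty)=\infty$.
\end{IEEEproof}

In other words, if the state of this channel is sampled every $a\log_2N$ symbols, each bit of protection against undetected errors costs $a/(a+2)$ message bits, to first order.

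\section{Throughput under Retransmissions}
\label{sec:throughput}

In the queueing model of~\cite{HCP}, a data segment is sent until it is decoded correctly.
For a stationary channel, a backlogged transmitter then delivers $R(1-\Pe)$ nats per channel use, and the queue cannot sustain traffic above this level.
The gap found above persists when the rate and the failure probability are optimized together.

For $E>0$, let $T_\kappa(E)$ be the supremum of $R(1-\limsup_N\Pe)$ over all rates and all code sequences with state information of density $\kappa$ and exponent at least $E$.
Define
\begin{equation*}
T=\max_{R\ge0}R\,\big(1-F(R+E)\big).
\end{equation*}
The maximum exists because $1-F$ is upper semicontinuous and vanishes beyond $C_1$.

\begin{corollary}
If $T^2>(T+E)\,C_{\nS}$, then $T_0(E)=T$, whereas $T_\kappa(E)>T$ for every $\kappa>0$.
\end{corollary}
\begin{IEEEproof}
The hypothesis implies $T>0$.
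A maximizer $R_0$ is therefore positive, and $c=R_0+E$ is at most $C_1$.
Theorem~\ref{thm:direct} gives $T_0(E)\ge T$.
For $\kappa>0$, fix $\rho\le\min\{1,\lambda\}$ with $\rho E>\nu\rho^2$.
By \eqref{eq:Gsimple}, the exponent $(1+\rho)(c-R)-\nu\rho^2$ is attainable with limiting failure probability at most $F(c)$.
It exceeds $E$ for $R$ slightly above $R_0$, so $T_\kappa(E)>T$.

Conversely, suppose that a sequence with $\kappa=0$ has $R(1-p')>T$, where $p'=\limsup_N\Pe$.
Then $p'<F(R+E)$ and $R>T$.
Since $R^2/(R+E)$ increases with $R$, we have $R^2>(R+E)C_{\nS}$.
By left continuity, $p'<F(c')$ for some $c'\in(R,R+E)$.
Theorem~\ref{thm:converse} bounds the exponent by $c'-R$, which is less than $E$.
\end{IEEEproof}

Since $T\ge\max_RR(1-F(R))-E$, the hypothesis holds for all small $E$ whenever the unconstrained outage throughput exceeds the capacity of the worst state.

\section{Numerical Results}

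Consider the crossover probabilities $\varepsilon_1=0.01$ and $\varepsilon_2=0.1$ used in~\cite{HCP}.
In this section, rates and exponents are quoted in bits, so $C_1\approx0.919$ and $C_2\approx0.531$.
Let $p$ be the limiting probability that the good state occupies less than a fraction $r=0.6$ of the block.
Then $\Cout\approx0.764$, and Theorem~\ref{thm:threshold} covers all rates from $0.637$ up to $\Cout$.
At rate $0.65$, the optimal exponent without state information is approximately $0.114$.

For two states and $\Cout=rC_1+(1-r)C_2$, the minimum in \eqref{eq:G} can be evaluated explicitly.
In nats, it gives
\begin{equation*}
G(R,\Cout,\kappa)=\sup_{\rho\ge0}\Big\{b_2(\rho)+r\min\{2\kappa,\ b_1(\rho)-b_2(\rho)\}-\rho R\Big\}.
\end{equation*}
At $\rho=1/4$, we have $b_1\approx0.2194$ bits and $b_2\approx0.1151$ bits, whose difference is below $0.08$ nats.
Thus $\kappa=0.04$, or one sample every $25\ln N$ symbols, raises the exponent to at least $0.129$.
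By Theorem~\ref{thm:saturation}, one sample every $0.86\ln N$ symbols gives the same exponent as the entire state sequence.
These values are limits as $N\to\infty$, and we make no claim about their accuracy at the short block lengths evaluated in~\cite{HCP}.

\section{Conclusion}

For Gilbert-Elliott type channels with rare transitions, receiver state information does not change the outage capacity, but it does change the cost of error detection.
At rates between $\sqrt{\Cout C_{\min}}$ and $\Cout$, no code has an undetected-error exponent above $\Cout-R$ when the receiver inspects $o(N/\ln N)$ states.
Random codes attain this value, and they exceed it as soon as the state is sampled periodically once in $O(\ln N)$ symbols.

Two quantities are not determined here in general: the exponent without state information at lower rates, and the exact exponent at positive sampling densities.
Both are given by \eqref{eq:gilbert} for the channel with one noiseless state and one useless state.

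\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:paths}}

Let $q_{\max}=\max_i|\mathbf{Q}_{ii}|$.
The diagonal entries of $\mathbf{P}_N$ are at least $e^{-q_{\max}/N}$, and its off-diagonal entries are at most $q_{\max}/N$.
For $i\ne k$, the first non-zero term of the series $\sum_r[\mathbf{Q}^r]_{ik}/(r!N^r)$ is positive, and it occurs when $r$ equals the graph distance from $i$ to $k$.
Hence $[\mathbf{P}_N]_{ik}$ is at least a positive constant times $N^{-\ell}$ for large $N$.
Multiplying these bounds along a path proves \eqref{eq:pathprob}, because the diagonal factors contribute at least $e^{-q_{\max}}$ in total.

A path is determined by its initial state, its jump times and the states entered.
Therefore
\begin{equation*}
|\mathcal{P}|\le\sum_{j\le N/\sqrt{\ln N}}\binom Nj\nS^{j+1}=e^{o(N)},\qquad
\Pr(\bS\notin\mathcal{P})\le\nS^{N+1}(A/N)^{N/\sqrt{\ln N}} .
\end{equation*}
The logarithm of the last bound is $-N\sqrt{\ln N}+O(N)$.

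Finally, let $L$ be the number of transitions of $\mathcal{X}$ in $[0,1]$, which is almost surely finite and does not depend on $N$.
We have $j(\bS)\le L$ and
\begin{equation*}
\left|C(\bS)-\int_0^1C_{\mathcal{X}(t)}\,dt\right|\le\frac{L\ln2}{N} .
\end{equation*}
It follows that $\Pr(j(\bS)>\sqrt N)\to0$ and that
\begin{equation*}
\Pr\left(C(\bS)<c-N^{-1/3}\right)\le F(c)+\Pr\left(L\ln2>N^{2/3}\right),
\end{equation*}
which gives the first inequality in \eqref{eq:outage}.
The second follows from the almost sure convergence of $C(\bS)$ and Fatou's lemma.

\end{document}
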